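# Network Clocks: A Short Proof of Hardness with One Cascade per Edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network clock groups the timestamps of observed cascades into the discrete steps of a diffusion model. DiTursi, Katsios and Bogdanov proved that choosing the $k$ most likely clocks under the independent cascade (IC) model, the kOC problem, is NP-hard. This note asks: *How little structure is needed for that hardness?*

The known reduction represents each edge of a graph by four interlocking cascades with auxiliary source nodes. We use a single cascade per edge and no auxiliary nodes. On the complete network, the cascade for the edge $uv$ activates all other nodes, then $u$, then $v$. The proof accounts for every term of the likelihood and applies to every fixed $k\ge 2$, whereas the known reduction needs $k\ge 3$.

## I. Introduction

In the IC model, a node is contagious only in the step that follows its activation. The likelihood of an observed cascade therefore depends on how its timestamps are grouped into steps. DiTursi et al. [1] call such a grouping a *network clock*. They compute the best single clock by dynamic programming, and their main theorem says that the problem becomes NP-hard when every node may follow the best of $k$ clocks. Their proof makes two nodes disagree about time through a gadget of four cascades. *Can the same disagreement arise inside one cascade?*

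Tbl. I shows that it can. Three mutually adjacent nodes $s,u,v$ are activated at times $1,2,3$. An activation is more likely when it has more contagious neighbors. Node $u$ thus wants a split between times $1$ and $2$, so that $s$ can influence it. Node $v$ wants no split there, so that $s$ and $u$ are contagious together. Two clocks can satisfy both nodes, but one clock cannot.

| Steps of the clock | Contagious neighbors of $u$ | Contagious neighbors of $v$ |
|:--|:--:|:--:|
| $\{s,u,v\}$ | 0 | 0 |
| $\{s\},\{u,v\}$ | **1** | 1 |
| $\{s,u\},\{v\}$ | 0 | **2** |
| $\{s\},\{u\},\{v\}$ | **1** | 1 |

*Table I. Contagious neighbors at the time of activation under each of the four clocks. No row is best for both nodes.*

This example is the entire construction, once the role of $s$ is given to all nodes other than $u$ and $v$. It yields two contributions:

1. A shorter reduction for the NP-hardness of kOC. Nodes are vertices, cascades are edges and clocks are colors. The network itself encodes nothing.
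2. Hardness for two clocks, the only fixed budget not settled in [1], by the same argument.

## II. Problem formulation and complexity

### A. Preliminaries

We use the model of [1]. A network is a directed graph $G(V,E)$. A cascade $X$ assigns an activation time $X(v)\in\{1,\dots,T\}$ to each node $v$ that it reaches, and $\mathbb X$ is the set of observed cascades. The IC parameters are the spontaneous activation probability $p_e$ and the neighbor activation probability $p_n$, both rationals in $(0,1)$. In any step, an inactive node with $c$ contagious neighbors becomes active with probability

$$f(c)=1-(1-p_e)(1-p_n)^c. \tag{1}$$

The function $f$ is strictly increasing, and $f(0)=p_e$.

### B. Network clocks and likelihood improvement

A clock $\Delta$ splits the timeline $\{1,\dots,T\}$ into intervals, called its *steps*. For a cascade $X$, the contagious neighbors of $v$ in a step are the in-neighbors of $v$ that $X$ activates in the preceding step. There are none in the first step.

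Write $c$ for the number of contagious neighbors of $v$ in the step at hand. The likelihood $L(v,X|\Delta)$ is the product of

- a *waiting factor* $1-f(c)$ for each step at whose end $v$ is still inactive, and
- an *activation factor* $f(c)$ for the step containing $X(v)$, if $X$ reaches $v$.

Steps after the activation contribute nothing [1, Eqs. 2, 3 and 5]. When a set of clocks $\mathbb D$ is available, each node evaluates all cascades under the one clock that suits it best. The total likelihood is then

$$P(\mathbb D)=\prod_{v\in V}\ \max_{\Delta\in\mathbb D}\ \prod_{X\in\mathbb X}L(v,X|\Delta). \tag{2}$$

The *improvement* $I(\mathbb X|\mathbb D)$ of [1, Eq. 4] is $\log P(\mathbb D)$ minus the log-likelihood of a fixed default clock. Maximizing $I$ is therefore the same as maximizing $P$.

### C. Hardness of the k-optimal clock problem

**Definition 1. [k-Optimal clock problem (kOC), from [1]]** The input is $G$, $\mathbb X$, $p_e$, $p_n$ and a budget $k\ge1$. The output is a set $\mathbb D$ of at most $k$ clocks that maximizes $I(\mathbb X|\mathbb D)$.

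**Definition 2. [Max-$k$-Cut]** The input is a simple graph $H$ and an integer $q$. The question is whether some coloring of the vertices with at most $k$ colors has at least $q$ *bichromatic* edges, i.e. edges whose endpoints differ in color.

The only outside fact we need is that Max-$k$-Cut is NP-hard for each fixed $k\ge2$. For $k=2$ it is unweighted Max-Cut, which is NP-complete [2]. For $k\ge3$ it contains $k$-colorability, to which the NP-complete 3-colorability problem [2] reduces by adding $k-3$ universal vertices.

**Theorem 1.** *kOC is NP-hard. This holds for every fixed $k\ge 2$, even when the network is complete.*

*Proof.* Take a Max-$k$-Cut instance with $N\ge3$ vertices, edges $u_1v_1,\dots,u_mv_m$ and target $1\le q\le m$. Let $G$ be the complete directed graph on the same vertices. For each $i$, the cascade $X_i$ activates the $N-2$ nodes other than $u_i,v_i$ (its *seeds*) at time $2i-1$, then $u_i$ at time $2i$, then $v_i$ at time $2i+1$.

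Set $p_n=1/2$ and $p_e=2^{-N}/(Nm^2)$, and write $a=f(N-2)$ and $b=f(N-1)$. Then $a\ge1/2$ and $b-a=(1-p_e)2^{1-N}>2^{-N}$. With Bernoulli's inequality, this gives

$$p_e\le a^2\qquad\text{and}\qquad(1-p_e)^{Nm^2}\ge 1-Nm^2p_e>1-(b-a)\ge \frac ab. \tag{3}$$

The numbers $B_r=p_e^{(N-2)m}(ab)^r(a^2)^{m-r}$ increase with $r$. We show that $q$ bichromatic edges are achievable if and only if some set $\mathbb D$ of at most $k$ clocks has $P(\mathbb D)>B_{q-1}$.

*From clocks to colors.* Color each node by a clock that attains its maximum in Eq. 2, and let $r$ be the number of bichromatic edges. In $X_i$, each seed has activation factor $p_e$. The activation factors of $u_i$ and $v_i$ are at most $a$ and $b$, respectively.

If $u_i$ and $v_i$ share a clock, the product of these two factors is at most $a^2$. Indeed, the factor of $v_i$ exceeds $a$ only when $u_i$ is in the same step as the seeds, and then the factor of $u_i$ is $p_e\le a^2$. Since waiting factors are at most $1$, we get $P(\mathbb D)\le B_r$. Hence $P(\mathbb D)>B_{q-1}$ forces $r\ge q$.

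*From colors to clocks.* Take a coloring with $r\ge q$ bichromatic edges. Give the clock of color $j$ one split for each $i$: just before time $2i$ if $u_i$ has color $j$, and just after time $2i$ otherwise. We bound Eq. 2 from below by letting each node follow the clock of its color. In $X_i$, the activation factor is $p_e$ for each seed and $a$ for $u_i$. For $v_i$ it is $b$ if the edge is bichromatic, and $a$ if not. All activation factors thus multiply to $B_r$.

Each of these clocks has $m+1$ steps, so there are at most $Nm^2$ waiting factors. Every cascade occupies two consecutive steps, so no waiting node has a contagious neighbor, and every waiting factor equals $1-p_e$. By Eq. 3,

$$P(\mathbb D)>\frac ab\,B_r=B_{r-1}\ge B_{q-1}.$$

The instance, the threshold $B_{q-1}$ and the value $P(\mathbb D)$ of a given $\mathbb D$ can all be computed exactly in polynomial time. An optimal set of clocks therefore decides the Max-$k$-Cut instance. ∎

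**Other probabilities.** The values of $p_n$ and $p_e$ matter only through Eq. 3. It holds for any $p_n\in(0,1)$ when $p_e\le p_n^2(1-p_n)^N/(Nm^2)$, because then $p_e\le p_n^2\le a^2$ and

$$b-a=(1-p_e)\,p_n(1-p_n)^{N-2}>Nm^2p_e.$$

Theorem 1 thus holds for every fixed rational $p_n\in(0,1)$. As $(1-1/N)^N\ge1/4$, one may also take $p_n=1/N$ and $p_e=1/(4N^3m^2)$. So kOC remains NP-hard when its input numbers are written in unary.

**Scoring activations only.** If the waiting factors are left out of the objective, both bounds on $P(\mathbb D)$ remain valid, and the same proof covers that variant.

## III. Related Work

The closest work is that of DiTursi et al. [1], who defined kOC and gave the only earlier hardness proof we know of. The ideas of treating clocks as colors and of giving each edge its own time window are theirs. They reduce from vertex coloring, with four two-node cascades per edge, each started by an auxiliary node. The cascades are timed so that no clock splits all four exactly once. Their threshold counts only the later activation of each cascade, and the remaining likelihood terms are left implicit. Our cascades reach all nodes, but one per edge suffices, because the conflict comes from the growth of $f$ rather than from an arrangement of intervals. Magner et al. [3] later studied a different question, the statistical recovery of a single ground-truth clock.

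Choosing $k$ solutions so that each customer can take the best one is a *segmentation problem* in the sense of Kleinberg et al. [4]. Reductions from Max-Cut are standard for such problems. Examples include monochromatic bi-clustering [5], hypercube 2-segmentation [6] and the grouping of electricity customers by peak times [7]. The last two create, for each edge, a choice on which its endpoints disagree, and our proof follows the same pattern. What we add is that a single IC cascade on the complete network already provides such a choice.

## IV. Conclusion

We proved that kOC is NP-hard using one cascade per edge and no auxiliary nodes. The proof rests on the disagreement between the last two nodes of a cascade about a single split of the timeline. Together with the single-clock algorithm of [1], it settles the complexity of every fixed budget: the problem is polynomial for $k=1$ and NP-hard for each $k\ge2$.

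## References

[1] D. J. DiTursi, G. A. Katsios, and P. Bogdanov. Network clocks: Detecting the temporal scale of information diffusion. In *IEEE ICDM*, 2017. arXiv:1709.04015.

[2] M. R. Garey, D. S. Johnson, and L. Stockmeyer. Some simplified NP-complete graph problems. *Theoretical Computer Science*, 1(3):237–267, 1976.

[3] A. Magner, C. Kaminski, and P. Bogdanov. Temporal scale estimation for oversampled network cascades: Theory, algorithms, and experiments. arXiv:2109.10937, 2021.

[4] J. Kleinberg, C. Papadimitriou, and P. Raghavan. Segmentation problems. *Journal of the ACM*, 51(2):263–280, 2004.

[5] S. Wulff, R. Urner, and S. Ben-David. Monochromatic bi-clustering. In *ICML*, PMLR 28(2):145–153, 2013.

[6] U. Feige. NP-hardness of hypercube 2-segmentation. arXiv:1411.0821, 2014.

[7] R. H. Gálvez, G. Martos Venturini, and I. Mondrzak. Coincidence-maximizing customer clustering using smart meter data. arXiv:2610.28178, 2026.
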